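\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The exact uniqueness threshold for Lur'e systems\\ with state-dependent polyhedral feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Lur'e systems whose feedback is the normal cone to a polyhedron with fixed normals and with offsets that are Lipschitz in time and state. We assume that the feedthrough matrix is positive semidefinite, or that the input matrix of the complementarity form is injective. We identify a number $L^*\in[0,\infty]$, depending only on the matrices, which is the exact threshold for uniqueness. If the offsets are $L$-Lipschitz in the state with $L<L^*$, solutions are unique and depend Lipschitz continuously on the offsets in the uniform norm. Under a feasibility condition they also exist, and an implicit Euler scheme converges with order one. For every $L>L^*$, some choice of offsets produces two solutions. For positive semidefinite feedthrough, $L^*$ is expressed through products of projections along finitely many directions. It is positive for every passive system, even when the feedthrough is singular and not symmetric. In particular, uniqueness in passive linear complementarity systems survives all small errors in the output matrix.
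\end{abstract}

\section{Introduction}

Set-valued Lur'e systems, in which a differential equation is closed by a multivalued feedback law, include circuits with ideal diodes, relay systems and sweeping processes; see the survey \cite{BT}. This paper concerns the normal cone to a set that moves with both time and state. Given a function $f:[0,T]\times\R^n\to\R^n$, matrices $B,C,D$ and a set-valued map $K$, one seeks an absolutely continuous $x$ such that $x(0)=x_0$ and, almost everywhere,
\[
\dot x=f(t,x)+B\lambda,\qquad y=Cx+D\lambda,\qquad \lambda\in-N_{K(t,x)}(y).
\]
Our sets are polyhedra with fixed normals, $K(t,x)=\{y: Gy+g(t,x)\ge0\}$, where $g$ takes values in $\R^m$. Then $-N_{K(t,x)}(y)=\{G^T\zeta:0\le\zeta\perp Gy+g(t,x)\ge0\}$. After replacing $(B,C,D)$ by $(BG^T,GC,GDG^T)$, the problem takes the complementarity form
\begin{equation}\tag{$\mathcal S$}\label{S}
\dot x=f(t,x)+B\lambda,\qquad 0\le\lambda\perp Cx+D\lambda+g(t,x)\ge0,\qquad x(0)=x_0 .
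\end{equation}
All our statements refer to this form.

Most of the theory rests on passivity. Up to a shift of $f$, this is the condition
\begin{equation}\tag{P}\label{P}
D\text{ is positive semidefinite, and }\ \ker(D+D^T)\subset\ker(PB-C^T)
\end{equation}
for some symmetric positive definite $P$. Both parts of \eqref{P} are preserved by the replacement above. Under \eqref{P} and qualification conditions, well-posedness is known for static feedback \cite{CS} and for time-dependent feedback \cite{TBP,CIT}.

Le \cite{Le} took up the state-dependent case, for general closed convex sets. His existence theorem uses \eqref{P}, the inclusion $\rge D\subset\rge C$, two qualification conditions, and a bound on the Lipschitz constant of the set with respect to the state. He obtained uniqueness only when the state translates the set along $\rge(D+D^T)$. This excludes all state dependence if $D$ is zero or skew-symmetric. He also observed that an error in $C$ can be rewritten as a state dependence of $K$. Two linked questions remain. How much state dependence can a system tolerate before it loses uniqueness? Does uniqueness in a passive system survive errors in the data? Monotonicity does not answer them, since an arbitrarily small error in $C$ can destroy \eqref{P}.

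We answer the first question for \eqref{S}, apart from one critical value, and the second for errors in $C$ and for certain errors in $B$ and $D$. Let $f$ and $g$ be Lipschitz, let $g$ be $L$-Lipschitz in $x$, and suppose that $D$ is positive semidefinite or that $B$ is injective. We define a number $L^*=L^*(B,C,D)$ with the following properties.
\begin{itemize}
\item If $L<L^*$, solutions are unique and depend Lipschitz continuously on $g$ in the uniform norm (Theorem~\ref{unique}). Under a feasibility condition, which is void for injective $B$, a Lipschitz solution exists from every admissible initial point, and an implicit scheme converges to it with order one (Theorem~\ref{exist}).
\item If $L>L^*$, then for every $f$ and $x_0$ there is such a $g$ with two Lipschitz solutions on some interval $[0,\tau]$ (Theorem~\ref{nonunique}).
\item For positive semidefinite $D$, the number $L^*$ is determined by projections along finitely many directions, read off from the singular principal submatrices of $D$ (Theorem~\ref{formula}). Condition \eqref{P} implies $L^*>0$ (Theorem~\ref{passive}).
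\item Under strict passivity and for small $L$, solutions attract each other exponentially (Theorem~\ref{attract}).
\end{itemize}
Neither the inclusion $\rge D\subset\rge C$ nor the qualification conditions of \cite{TBP,Le} are needed. On the other hand, those papers allow non-polyhedral sets, and we do not.

The closest earlier results concern $D=0$. Lipschitz continuity in the uniform norm is classical for polyhedral sweeping processes (see \cite{Kr}). Dupuis and Ishii \cite{DI} proved it for oblique reflection under a geometric sufficient condition; see also \cite{KV}, and \cite{STG} for piecewise constant subgradient fields. Such an estimate gives uniqueness for small $L$ by contraction, but does not locate the threshold. For smooth sets and small state dependence, uniqueness is proved in \cite{BKS}. Examples of non-uniqueness with nonsymmetric matrices are due to Mandelbaum (see \cite{Bass}) and Stewart \cite{St}. Time-stepping for passive complementarity systems is known to converge \cite{HTCP,CIT}, and error bounds are available when $D$ is a P-matrix \cite{CW}. To our knowledge, the uniform-norm estimate and the order one are new for general passive complementarity systems even when $g$ does not depend on the state.

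We borrow three ideas: the convex set of Dupuis and Ishii, the construction of a norm from the trajectories of a switched linear system \cite{MP}, and Mandelbaum's splitting of a signed multiplier into two solutions. The new steps are the reduction of a singular feedthrough to finitely many directions, the construction of counterexamples at every level above the threshold, and the derivation of existence from the condition that gives uniqueness.

Section~\ref{sec2} collects notation and three lemmas from linear algebra and convex geometry. Section~\ref{sec3} contains the main results. Errors in the data and explicit thresholds are treated in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\section{Notation and mathematical background}\label{sec2}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and use the operator norm for matrices. The essential supremum of a function of time is $\|\cdot\|_\infty$. The positive and negative parts of a vector are $v^+$ and $v^-$, so that $v=v^+-v^-$. The submatrix of $D$ with rows $I$ and columns $J$ is $D_{IJ}$. Positive semidefinite matrices need not be symmetric. For such a matrix, $\ip{Dv}{v}=0$ implies $D^Tv=-Dv$.

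If $V$ is a norm, its subdifferential $\partial V(z)$ consists of the $p$ with $\ip pz=V(z)$ and $\ip py\le V(y)$ for all $y$. We scale norms so that $\|z\|\le V(z)\le\beta\|z\|$ for some $\beta$; then $\|p\|\le\beta$. If $z(\cdot)$ is absolutely continuous, then for almost every $t$ we have $\frac d{dt}V(z)=\ip p{\dot z}$ for all $p\in\partial V(z(t))$.

For $q\in\R^m$ put
\[
\SOL(q):=\{\lambda:0\le\lambda\perp q+D\lambda\ge0\},\qquad
M(q):=\{\mu:\mu_i(q+D\mu)_i\le0\text{ for all }i\}.
\]
Complementarity gives
\begin{equation}\label{diff}
\SOL(q)-\SOL(q')\subset M(q-q').
\end{equation}
The graph of $q\mapsto B\SOL(q)$ is a finite union of polyhedral cones, and hence is closed.

\begin{definition}
Let $a$ and $b$ be bounded measurable functions. An \emph{$(a,b)$-solution} is an absolutely continuous $x$ such that, almost everywhere,
\[
\dot x\in f(t,x)+a(t)+B\SOL\big(Cx+g(t,x)+b(t)\big).
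\]
A \emph{solution} is a $(0,0)$-solution. The point $x_0$ is \emph{admissible} if $\SOL(Cx_0+g(0,x_0))\ne\emptyset$.
\end{definition}

For a Lipschitz solution, Hoffman's error bound on each of the finitely many cones and a measurable selection provide a bounded measurable multiplier $\lambda$.

The matrix $D$ is a \emph{$P_0$-matrix} if its principal minors are nonnegative. It is \emph{column sufficient} if $\mu_i(D\mu)_i=0$ for all $\mu\in M(0)$ and all $i$. We use the following standard facts \cite{CPS}.
\begin{itemize}
\item Positive semidefinite matrices are column sufficient, and column sufficient matrices are $P_0$.
\item If $D$ is column sufficient, every set $\SOL(q)$ is convex.
\item If $D$ is $P_0$ and $\varepsilon>0$, the problem $0\le\lambda\perp q+(D+\varepsilon I)\lambda\ge0$ has a unique solution $\lambda_\varepsilon(q)$, which is continuous in $q$.
\item If $D$ is not $P_0$, there is $v\ne0$ with $v_i(Dv)_i<0$ whenever $v_i\ne0$.
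\end{itemize}

For a diagonal matrix $S$ with diagonal entries $\pm1$, let
\[
M_S(q):=\{\mu:S\mu\ge0,\ S(q+D\mu)\le0\},\qquad R_S:=M_S(0).
\]
Then $M(q)=\bigcup_SM_S(q)$ and $M_S(q)+R_S\subset M_S(q)$.

\begin{lemma}\label{vertex}
There is $\kappa>0$, depending only on $D$, such that for every $\mu\in M_S(q)$ there is $r\in M_S(q)$ with $\|r\|\le\kappa\|q\|$ and $\mu-r\in R_S$.
\end{lemma}
\begin{proof}
The polyhedron $M_S(q)$ lies in an orthant. It is therefore the sum of the convex hull of its vertices and its recession cone $R_S$. Each vertex solves one of finitely many nonsingular linear systems whose right-hand side is linear in $q$.
\end{proof}

\begin{definition}
For $J\subset\{1,\dots,m\}$ let $Z_J:=\{u:u_i=0\text{ for }i\notin J,\ (Du)_i=0\text{ for }i\in J\}$. A unit vector that spans some $Z_J$ is a \emph{principal null vector} of $D$. We denote the set of these vectors by $\N$.
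\end{definition}

The set $\N$ is finite and symmetric. If $D$ is positive semidefinite, every $Z_J$ lies in $\ker(D+D^T)$. The next lemma shows that in this case the unbounded part of the feedback acts only along $\N$.

\begin{lemma}\label{decomp}
Let $D$ be positive semidefinite.
\begin{itemize}
\item[(a)] Every $\mu\in M(q)$ can be written as $\mu=r+\sum_jc_j\nu_j$, where $r\in M(q)$, $\|r\|\le\kappa\|q\|$, $c_j\ge0$, $\nu_j\in\N$ and $\ip{\nu_j}q\le0$.
\item[(b)] If $\nu\in\N$ and $\ip\nu q\le0$, there is $\mu_0$ such that $\mu_0+s\nu\in M(q)$ for all large $s$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\mu\in M_S(q)$. By Lemma~\ref{vertex}, it suffices to show that a unit vector $\nu$ on an extreme ray of $R_S$ satisfies $\ip\nu q\le0$ and $\nu\in\N$. The products $\nu_i(D\nu)_i$ are nonpositive and have a nonnegative sum, so they vanish. Thus $D^T\nu=-D\nu$, and the sign conditions give
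\[
\ip\nu q=\ip\nu{q+D\mu}+\ip{D\nu}\mu\le0 .
\]
Also $\nu\in Z_J$ when $J$ is the support of $\nu$. Among all $J$ with $\nu\in Z_J$, choose one for which $\dim Z_J$ is least. Suppose that some $u\in Z_J$ is not a multiple of $\nu$. Since $\nu$ is extreme, there is $i$ such that either $\nu_i=0\ne u_i$ or $(D\nu)_i=0\ne(Du)_i$. In the first case $i\in J$, and in the second $i\notin J$. In both cases $\nu_i=(D\nu)_i=0$.

Let $J'$ be the symmetric difference of $J$ and $\{i\}$. Then $\nu\in Z_{J'}$ and $u\notin Z_{J'}$. For $u'\in Z_{J'}$ we have
\[
0=\ip{u'}{(D+D^T)u}=u_i'(Du)_i+u_i(Du')_i .
\]
In both cases this gives $u'_i=(Du')_i=0$, and so $u'\in Z_J$. Hence $Z_{J'}$ is a proper subspace of $Z_J$, a contradiction.

(b) Let $\nu$ span $Z_J$, and fix $i$ with $\nu_i\ne0$. As $D_{JJ}$ is positive semidefinite, its range is $\nu_J^\perp$. So there is $\mu_0$, supported in $J$, such that $(q+D\mu_0)_j=0$ for $j\in J\setminus\{i\}$ and $(q+D\mu_0)_i=\ip\nu q/\nu_i$. For $\mu=\mu_0+s\nu$, the only product $\mu_j(q+D\mu)_j$ that can be nonzero is $(\mu_{0,i}+s\nu_i)\ip\nu q/\nu_i$. It is nonpositive for large $s$.
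\end{proof}

The last lemma is a version of the classical construction for normal reflection in polyhedra \cite{DI,Kr}. We include a proof, because we need the norm to be close to the Euclidean one.

\begin{lemma}\label{norm}
Let $a_1,\dots,a_N$ be unit vectors in $\R^n$ and let $0<\varepsilon\le1$. There are $\delta>0$ and a norm $V$ with $\|z\|\le V(z)\le\sqrt{1+\varepsilon}\,\|z\|$ such that, for $z\ne0$ and $p\in\partial V(z)$,
\[
\ip{a_j}z<\delta\|z\|\quad\Longrightarrow\quad\ip p{a_j}\le0 .
\]
\end{lemma}
\begin{proof}
Let $W$ range over all intersections of the hyperplanes $a_j^\perp$, including $W=\R^n$, and let $P_W$ be the orthogonal projection onto $W$. Let $\sigma\in(0,1]$ be the least nonzero value of $\|P_Wa_j\|$. Put $\varepsilon_k:=\varepsilon(\sigma/3)^{2(n-k)}$ and
\[
V(z):=\max_W\sqrt{1+\varepsilon_{\operatorname{codim}W}}\;\|P_Wz\| .
\]
Every $p\in\partial V(z)$ is a nonnegative combination of the vectors $y=P_Wz$ for which the maximum is attained. Take such a $W$, of codimension $k$, and suppose that $\ip{a_j}y>0$. Comparison with $\R^n$ gives $\|z-y\|^2\le\varepsilon_k\|y\|^2$. Since $P_Wa_j\ne0$, the space $W\cap a_j^\perp$ has codimension $k+1$, and comparison with it gives
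\[
(1+\varepsilon_k)\|y\|^2\ge(1+\varepsilon_{k+1})\big(\|y\|^2-\sigma^{-2}\ip{a_j}y^2\big).
\]
Hence $\ip{a_j}y^2\ge\frac12\sigma^2(\varepsilon_{k+1}-\varepsilon_k)\|y\|^2\ge4\varepsilon_k\|y\|^2$. It follows that $\ip{a_j}z\ge\sqrt{\varepsilon_k}\,\|y\|\ge\sqrt{\varepsilon_0/2}\,\|z\|$. So $\delta=\sqrt{\varepsilon_0/2}$ has the required property.
\end{proof}

\section{Main results}\label{sec3}

The threshold is defined by replacing the quadratic storage function of passivity with an arbitrary norm, and by allowing an error in the output.

\begin{definition}\label{storage}
Let $L>0$. A norm $V$ on $\R^n$ is an \emph{$L$-storage norm} for $(B,C,D)$ if there is $\omega\ge0$ such that
\[
\ip p{B\mu}\le\omega V(z)\qquad\text{whenever}\quad p\in\partial V(z),\quad\|q-Cz\|<L\|z\|,\quad\mu\in M(q).
\]
The \emph{threshold} $L^*=L^*(B,C,D)\in[0,\infty]$ is the supremum of the $L$ for which such a norm exists, with $\sup\emptyset=0$.
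\end{definition}

We use the following assumptions.

\begin{assumption}\label{A1}
The matrix $D$ is positive semidefinite, or the matrix $B$ is injective.
\end{assumption}

\begin{assumption}\label{A2}
Each of $f$ and $g$ is $\ell_0$-Lipschitz in $t$ and $\ell$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}\label{A3}
There is $L$ with $0\le L<L^*$ such that one of the following holds for all $t$:
\begin{itemize}
\item[(i)] $g(t,\cdot)$ is $L$-Lipschitz;
\item[(ii)] $D$ is positive semidefinite, and $\ip\nu{g(t,\cdot)}$ is $L$-Lipschitz for every $\nu\in\N$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A4}
We have $\ip\nu{Cx+g(t,x)}\ge0$ for all $(t,x)$ and all $\nu\in\SOL(0)\cap\ker B$.
\end{assumption}

\begin{remark}\label{feas}
(i) Assumption~\ref{A4} is void if $B$ is injective. Under \eqref{P}, each $\nu\in\SOL(0)\cap\ker B$ satisfies $\nu\ge0$, $D^T\nu=-D\nu\le0$ and $C^T\nu=PB\nu=0$. The assumption then holds as soon as, for each $(t,x)$, there are $x'\in\R^n$ and $\lambda\ge0$ with $Cx'+D\lambda+g(t,x)\ge0$. In particular it holds if $K(t,x)$ meets $\rge C$, as is assumed in \cite{Le}.

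(ii) If the state translates $K$ along $\rge(D+D^T)$, as in the uniqueness theorem of \cite{Le}, then the functions $\ip\nu{g(t,\cdot)}$, $\nu\in\N$, are constant. This is the case $L=0$ of Assumption~\ref{A3}(ii).
\end{remark}

We begin with two lemmas on storage norms.

\begin{lemma}\label{perturb}
Let $V$ be an $L$-storage norm for $(B,C,D)$. Let $Q$ be invertible, let $\Theta$ be diagonal and nonnegative, and suppose that $L':=(L-\|\bar CQ-C\|)/\|Q\|>0$. Then $V\circ Q^{-1}$ is an $L'$-storage norm for $(QB,\bar C,D+\Theta)$, with the same $\omega$.
\end{lemma}
\begin{proof}
If $z=Q\zeta$ and $\|q-\bar Cz\|<L'\|z\|$, then $\|q-C\zeta\|<L\|\zeta\|$. If $\mu_i(q+D\mu+\Theta\mu)_i\le0$ for all $i$, then $\mu\in M(q)$. Finally, $\partial(V\circ Q^{-1})(z)=Q^{-T}\partial V(\zeta)$.
\end{proof}

\begin{lemma}\label{finite}
Let $D$ be positive semidefinite. A norm $V$ is an $L$-storage norm if and only if, for all $\nu\in\N$, $z\ne0$ and $p\in\partial V(z)$,
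\begin{equation}\label{test}
\ip\nu{Cz}<L\|z\|\quad\Longrightarrow\quad\ip p{B\nu}\le0 .
\end{equation}
\end{lemma}
\begin{proof}
Assume \eqref{test}. Let $\mu\in M(q)$, and suppose that $\ip\nu{Cz-q}<L\|z\|$ for all $\nu\in\N$. Decompose $\mu$ by Lemma~\ref{decomp}(a). Then $\ip{\nu_j}{Cz}<L\|z\|$, and so
\begin{equation}\label{slow}
\ip p{B\mu}\le\ip p{Br}\le\beta\kappa\|B\|\,\|q\| .
\end{equation}
If $\|q-Cz\|<L\|z\|$, then \eqref{slow} applies and $\|q\|\le(\|C\|+L)V(z)$. Thus $V$ is an $L$-storage norm.

Conversely, let $V$ be an $L$-storage norm and let $\ip\nu{Cz}<L\|z\|$. The vector $q:=Cz-\ip\nu{Cz}^+\nu$ satisfies $\|q-Cz\|<L\|z\|$ and $\ip\nu q\le0$. By Lemma~\ref{decomp}(b), $\ip p{B(\mu_0+s\nu)}\le\omega V(z)$ for all large $s$. Hence $\ip p{B\nu}\le0$.
\end{proof}

\begin{theorem}[A formula for the threshold]\label{formula}
Let $D$ be positive semidefinite and let $\N_B:=\{\nu\in\N:B\nu\ne0\}$. Then $L^*$ is the supremum of the numbers $L>0$ with the following two properties:
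\begin{itemize}
\item[(a)] $\ip\nu{CB\nu}>L\|B\nu\|$ for all $\nu\in\N_B$;
\item[(b)] the finite products of the projections
\[
\Pi_{\nu,e}\,z:=z-\frac{\ip{C^T\nu+e}{z}}{\ip{C^T\nu+e}{B\nu}}\,B\nu,\qquad\nu\in\N_B,\quad\|e\|\le L,
\]
form a bounded set.
\end{itemize}
\end{theorem}
\begin{proof}
Let $V$ be an $L_1$-storage norm and let $L<L_1$. For $z=B\nu$ we have $\ip p{B\nu}=V(B\nu)>0$, so \eqref{test} gives (a). If $y=\Pi_{\nu,e}z\ne0$, then $|\ip\nu{Cy}|\le L\|y\|$. Applying \eqref{test} to $\pm\nu$, we get $\ip p{B\nu}=0$ for $p\in\partial V(y)$. Hence $V(y)=\ip pz\le V(z)$, which proves (b).

Conversely, assume (a) and (b). Let $V(z)$ be the supremum of $\|\Phi z\|$ over all finite products $\Phi$, including the identity. This is a norm in which every $\Pi_{\nu,e}$ is nonexpansive. Let $\nu\in\N_B$ and $\ip\nu{Cz}<L\|z\|$. For $e=-Lz/\|z\|$ we have $\Pi_{\nu,e}z=z+cB\nu$ with $c>0$. So $V(z)\ge V(z+cB\nu)\ge V(z)+c\ip p{B\nu}$ for all $p\in\partial V(z)$, which is \eqref{test}.
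\end{proof}

\begin{theorem}[Passive systems]\label{passive}
Condition \eqref{P} implies $L^*>0$.
\end{theorem}
\begin{proof}
The triple $(P^{1/2}B,CP^{-1/2},D)$ satisfies \eqref{P} with the identity in place of $P$. By Lemma~\ref{perturb} we may therefore assume that $P=I$. Then $B\nu=C^T\nu$ for all $\nu\in\N$. If $\N_B$ is empty, \eqref{test} holds for every norm and every $L$. Otherwise apply Lemma~\ref{norm} to the vectors $B\nu/\|B\nu\|$, $\nu\in\N_B$. The resulting norm satisfies \eqref{test} with $L=\delta\min_{\nu\in\N_B}\|B\nu\|$.
\end{proof}

Uniqueness and existence below the threshold both follow from the next inequality.

\begin{lemma}\label{key}
Let Assumptions \ref{A2} and \ref{A3} hold. There are a norm $V$ and constants $\omega,\gamma\ge0$, depending only on $B,C,D,L,\ell$, with the following property. Suppose that
\[
z=x-x',\qquad\|z\|>\gamma\|b\|,\qquad\mu\in M\big(Cz+g(t,x)-g(t,x')+b\big).
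\]
Then, for all $p\in\partial V(z)$ and $h>0$,
\begin{equation}\label{K}
\ip p{B\mu}\le\omega V(z)\qquad\text{and}\qquad V(z-hB\mu)\ge(1-h\omega)V(z).
\end{equation}
\end{lemma}
\begin{proof}
Take $L_1\in(L,L^*)$, an $L_1$-storage norm $V$, and $\gamma=1/(L_1-L)$. Put $q=Cz+g(t,x)-g(t,x')+b$. In case (i) of Assumption~\ref{A3} we have $\|q-Cz\|<L_1\|z\|$, and the first inequality is Definition~\ref{storage}. In case (ii) we have $\ip\nu{Cz-q}<L_1\|z\|$ for all $\nu\in\N$, and $\|q\|\le(\|C\|+\ell+L_1)\|z\|$. The first inequality then follows from \eqref{slow}. The second follows from $V(z-hB\mu)\ge\ip p{z-hB\mu}$.
\end{proof}

\begin{theorem}[Uniqueness and Lipschitz dependence on the data]\label{unique}
Let Assumptions \ref{A2} and \ref{A3} hold. If $x$ is a solution and $\tilde x$ is an $(a,b)$-solution on the same interval, then
\begin{equation}\label{lip}
\|\tilde x(t)-x(t)\|\le\beta e^{(\omega+\beta\ell)t}\big(\|\tilde x(0)-x(0)\|+t\|a\|_\infty+\gamma\|b\|_\infty\big),
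\end{equation}
with the constants of Lemma~\ref{key}. In particular, \eqref{S} has at most one solution.
\end{theorem}
\begin{proof}
Let $z=\tilde x-x$. By \eqref{diff}, for almost every $t$ we have
\[
\dot z=f(t,\tilde x)-f(t,x)+a+B\mu,\qquad\mu\in M\big(Cz+g(t,\tilde x)-g(t,x)+b\big).
\]
At almost every time at which $V(z)>\beta\gamma\|b\|_\infty$, Lemma~\ref{key} gives
\[
\frac d{dt}V(z)\le(\omega+\beta\ell)V(z)+\beta\|a\|_\infty .
\]
Apply Gronwall's inequality from the last time in $[0,t]$ at which $V(z)\le\beta\gamma\|b\|_\infty$, or from time $0$ if there is none.
\end{proof}

For existence we use the implicit scheme with step $h=T/N$ and nodes $t_k=kh$:
\begin{equation}\label{scheme}
x_{k+1}=x_k+hf(t_k,x_k)+hB\lambda_{k+1},\qquad\lambda_{k+1}\in\SOL\big(Cx_{k+1}+g(t_{k+1},x_{k+1})\big).
\end{equation}
When $B$ is injective we have assumed nothing about $D$. The next lemma supplies what is needed.

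\begin{lemma}\label{suff}
If Assumption~\ref{A1} holds and $L^*>0$, then $D$ is column sufficient.
\end{lemma}
\begin{proof}
We may assume that $B$ is injective. Suppose that $v\in M(0)$ and that some product $v_i(Dv)_i$ is negative. Let $J$ be the support of $v$ and let $I:=\{i\in J:(Dv)_i=0\}$, a proper subset of $J$. The dimension of $\ker D_{IJ}$ exceeds the codimension of $\rge D_{IJ}$. Hence there are $u\ne0$ and $\mu_0$, both supported in $J$, such that
\[
(Du)_I=0,\qquad(CBu+D\mu_0)_I=0 .
\]
Put $z=Bu\ne0$. For small $\varepsilon>0$, both vectors $w=\pm v+\varepsilon u$ are supported in $J$ and satisfy $(Dw)_I=0$ and $w_i(Dw)_i<0$ for $i\in J\setminus I$. Therefore $\mu_0+sw\in M(Cz)$ for all large $s$. If $V$ is a storage norm and $p\in\partial V(z)$, it follows that $\ip p{B(\pm v+\varepsilon u)}\le0$. Adding these two inequalities gives $2\varepsilon V(z)\le0$, a contradiction.
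\end{proof}

\begin{lemma}\label{step}
Let Assumptions \ref{A1}--\ref{A4} hold and let $h\omega<1$. For each $t$ and each $w\in\R^n$ there is a unique $x$ with $x\in w+hB\SOL(Cx+g(t,x))$.
\end{lemma}
\begin{proof}
Uniqueness follows from \eqref{diff} and \eqref{K}. By Lemma~\ref{suff}, $D$ is a $P_0$-matrix, so the map
\[
F_\varepsilon(x):=x-hB\lambda_\varepsilon(Cx+g(t,x))
\]
is well defined and continuous. We have $\lambda_\varepsilon(q)-\lambda_\varepsilon(q')\in M(q-q')$, and hence $V(F_\varepsilon(x)-F_\varepsilon(x'))\ge(1-h\omega)V(x-x')$ by \eqref{K}. Thus $F_\varepsilon$ is injective and has closed range. By invariance of domain it is onto.

Let $x_\varepsilon=F_\varepsilon^{-1}(w)$, $q_\varepsilon=Cx_\varepsilon+g(t,x_\varepsilon)$ and $\lambda_\varepsilon=\lambda_\varepsilon(q_\varepsilon)$. Since $\lambda_\varepsilon\in M(q_\varepsilon)$, we can apply Lemma~\ref{key} with $x'=0$ and $b=g(t,0)$. It shows that $\|x_\varepsilon\|\le\gamma\|g(t,0)\|$ or $(1-h\omega)V(x_\varepsilon)\le V(w)$. So $x_\varepsilon$ and $B\lambda_\varepsilon$ are bounded. Along a sequence $\varepsilon\to0$ we have $x_\varepsilon\to x$ and $q_\varepsilon\to q=Cx+g(t,x)$.

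We claim that $\varepsilon\lambda_\varepsilon\to0$ along a subsequence. This is clear if $B$ is injective. If $D$ is positive semidefinite, complementarity gives $\|\varepsilon\lambda_\varepsilon\|^2\le-\ip{\varepsilon\lambda_\varepsilon}{q_\varepsilon}$. Hence $\varepsilon\lambda_\varepsilon$ has a cluster point $\nu$, and $\|\nu\|^2\le-\ip\nu q$. Passing to the limit in
\[
0\le\varepsilon\lambda_\varepsilon\perp\varepsilon q_\varepsilon+(D+\varepsilon I)\varepsilon\lambda_\varepsilon\ge0
\]
gives $\nu\in\SOL(0)$, and $B\nu=0$ because $B\lambda_\varepsilon$ is bounded. Assumption~\ref{A4} now forces $\nu=0$.

Finally, $(x_\varepsilon-w)/h\in B\SOL(q_\varepsilon+\varepsilon\lambda_\varepsilon)$, and the graph of $B\SOL$ is closed.
\end{proof}

\begin{theorem}[Existence and convergence of order one]\label{exist}
Let Assumptions \ref{A1}--\ref{A4} hold and let $x_0$ be admissible. Then \eqref{S} has a unique solution $x$ on $[0,T]$, and it is Lipschitz continuous. For $h\omega\le1/2$ the scheme \eqref{scheme} determines the points $x_k$ uniquely, and their piecewise affine interpolant $x_h$ satisfies
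\[
\|x_h-x\|_\infty\le c\,h
\]
with $c$ independent of $h$.
\end{theorem}
\begin{proof}
The scheme is well defined by Lemma~\ref{step}. Choose $\lambda_0\in\SOL(Cx_0+g(0,x_0))$. Put $d_k=x_{k+1}-x_k$, $\mu_k=\lambda_{k+1}-\lambda_k$ and $u_k=V(d_k)/h$. By \eqref{diff},
\[
\mu_k\in M\big(Cd_k+g(t_{k+1},x_{k+1})-g(t_{k+1},x_k)+b_k\big),\qquad\|b_k\|\le\ell_0h,
\]
where $b_k=g(t_{k+1},x_k)-g(t_k,x_k)$. For $k\ge1$ we have $d_k-hB\mu_k=d_{k-1}+h(f(t_k,x_k)-f(t_{k-1},x_{k-1}))$. Lemma~\ref{key} therefore gives
\begin{equation}\label{alt}
u_k\le\beta\gamma\ell_0\qquad\text{or}\qquad(1-h\omega)u_k\le(1+h\beta\ell)u_{k-1}+h\beta\ell_0 .
\end{equation}
For $k=0$ the same holds with the last right-hand side replaced by $V(f(0,x_0)+B\lambda_0)$. By the discrete Gronwall inequality, the $u_k$ are bounded independently of $k$ and $h$. So the functions $x_h$ have a common Lipschitz constant.

For $t\in(t_k,t_{k+1})$ put
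\begin{align*}
a_h(t)&=f(t_k,x_k)-f(t,x_h(t)),\\
b_h(t)&=C(x_{k+1}-x_h(t))+g(t_{k+1},x_{k+1})-g(t,x_h(t)).
\end{align*}
Then $x_h$ is an $(a_h,b_h)$-solution, and $\|a_h\|_\infty+\|b_h\|_\infty=O(h)$. Along a subsequence, $x_h$ converges uniformly to a Lipschitz function $x$, and $\dot x_h$ converges weakly to $\dot x$ in $L^2$. The map $B\SOL$ has a closed graph and, by Lemma~\ref{suff}, convex values. Its intersection with a large closed ball is thus upper semicontinuous with compact convex values. The convergence theorem for differential inclusions \cite[Chapter~1, Section~4]{AC} shows that $x$ is a solution. Uniqueness and the error bound follow from Theorem~\ref{unique}.
\end{proof}

\begin{remark}
The scheme of \cite{Le} evaluates the moving set at the previous state. Under \eqref{P}, Theorem~\ref{exist} remains true with $g(t_{k+1},x_k)$ in \eqref{scheme}, provided that the Lipschitz constant $L$ of $g(t,\cdot)$ is small enough. Indeed, Assumption~\ref{A4} then reads $\ip\nu{g(t,x)}\ge0$, so Lemma~\ref{step} applies to the frozen offsets. Use Lemma~\ref{key} for the zero function in place of $g$, with $b=g(t_{k+1},x_k)-g(t_k,x_{k-1})$ and $x_{-1}=x_0$. The first alternative in \eqref{alt} becomes $u_k\le\beta\gamma(Lu_{k-1}+\ell_0)$, and the $u_k$ remain bounded if $\beta\gamma L<1$.
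\end{remark}

We now show that the bound $L<L^*$ cannot be improved.

\begin{theorem}[Non-uniqueness above the threshold]\label{nonunique}
Let Assumption~\ref{A1} hold and let $L>L^*$. For every Lipschitz $f$ and every $x_0\in\R^n$ there are $\tau\in(0,T]$ and a Lipschitz function $g$, which is $L$-Lipschitz in $x$, such that \eqref{S} has two different Lipschitz solutions on $[0,\tau]$. If \eqref{P} holds or $B$ is injective, then $g$ also satisfies Assumption~\ref{A4}.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction.} Given a Lipschitz function $\hat\mu:[0,\tau]\to\R^m$, define $x_\pm$ and $z$ by
\[
\dot x_\pm=f(t,x_\pm)+B\hat\mu^\pm,\qquad x_\pm(0)=x_0,\qquad z=x_+-x_- .
\]
It suffices to find Lipschitz functions $\hat\mu,\hat q$ such that
\begin{equation}\label{escape}
\hat\mu\in M(\hat q),\qquad\|\hat q-Cz\|\le L\|z\|,\qquad z(t)\ne0\ \text{ for }t>0 .
\end{equation}
To see this, put $\eta=\hat q+D\hat\mu$ and $u_\pm=\eta^\pm-Cx_\pm-D\hat\mu^\pm$. These functions are Lipschitz, and
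\[
0\le\hat\mu^\pm\perp Cx_\pm+D\hat\mu^\pm+u_\pm\ge0,\qquad u_+-u_-=\hat q-Cz .
\]
Set $g(0,x)=u_-(0)$ and, for $0<t\le\tau$,
\[
g(t,x)=u_-(t)+\phi(t,x)\big(u_+(t)-u_-(t)\big),\qquad\phi(t,x)=\min\Big\{1,\frac{\|x-x_-(t)\|}{\|z(t)\|}\Big\}.
\]
For $t>\tau$ put $g(t,x)=g(\tau,x)$. By \eqref{escape}, $g$ is $L$-Lipschitz in $x$ and continuous at $t=0$. For fixed $x$, the function $\phi$ is locally Lipschitz in $t>0$, with $|\partial_t\phi|\le(\|\dot x_-\|+\|\dot z\|)/\|z\|$. Hence $\partial_tg$ is bounded uniformly in $x$, and $g$ is Lipschitz. Since $g(t,x_\pm(t))=u_\pm(t)$, both $x_+$ and $x_-$ solve \eqref{S}. The values of $g$ lie on the segments $[u_-(t),u_+(t)]$, so the assertion about Assumption~\ref{A4} follows from Remark~\ref{feas}(i).

If $D$ is not $P_0$, then $B$ is injective, and there is $v\ne0$ with $v_i(Dv)_i<0$ whenever $v_i\ne0$. Take $\hat\mu=v$ and $\hat q=Cz$. Since $z(t)=tBv+O(t^2)$, \eqref{escape} holds for small $\tau$. From now on, $D$ is a $P_0$-matrix.

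\emph{Step 2: arbitrarily fast growth.} For a nonnegative diagonal matrix $\Gamma$, expansion in principal minors gives $\det(I+\Gamma D)\ge1$. So $H(\Gamma):=-(I+\Gamma D)^{-1}\Gamma$ depends smoothly on $\Gamma$. The vector $\mu=H(\Gamma)q$ is the unique solution of $\mu=-\Gamma(q+D\mu)$, and it belongs to $M(q)$. Fix $L_1\in(L^*,L)$ and let
\[
\mathcal A:=\{BH(\Gamma)(C+E):\ \Gamma\ge0\text{ diagonal},\ \|E\|\le L_1\}.
\]
Consider the products $\Phi=e^{s_kA_k}\cdots e^{s_1A_1}$ with $A_j\in\mathcal A$ and $s_j\ge0$, and call $s=\sum s_j$ the duration. We claim that for every $\tau_0>0$ the products of duration at most $\tau_0$ are unbounded.

Otherwise there are $c,\omega\ge0$ such that $\|\Phi\|\le ce^{\omega s}$ for all products. Then $V(y):=\sup e^{-\omega s}\|\Phi y\|$ is a norm, and $V(e^{sA}y)\le e^{\omega s}V(y)$ for $A\in\mathcal A$. Hence $\ip p{Ay}\le\omega V(y)$ for $p\in\partial V(y)$. Now let $\|q-Cy\|<L_1\|y\|$ and $\mu\in M(q)$. Approximate $(\mu,q+D\mu)$ by pairs $(\mu',\eta')$ with $\mu_i'\eta_i'<0$ for all $i$. Then $q':=\eta'-D\mu'$ is close to $q$, so $q'=(C+E)y$ for some $E$ with $\|E\|\le L_1$. Also $\mu'=H(\Gamma)q'$ for $\Gamma=\operatorname{diag}(-\mu_i'/\eta_i')$. Thus $\ip p{B\mu'}\le\omega V(y)$, and in the limit $\ip p{B\mu}\le\omega V(y)$. So $V$ is an $L_1$-storage norm, which contradicts $L_1>L^*$.

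\emph{Step 3: an expanding loop that can be run at any speed.} Choose $\delta\in(0,1/16)$, then an integer $N$, then $\tau_0\in(0,1)$, such that
\begin{equation}\label{choice}
\frac{L_1+16\delta\|C\|}{1-16\delta}\le L,\qquad\kappa\|B\|(\|C\|+L_1)2^N\tau_0\le\delta,
\end{equation}
and such that among any $N+1$ unit vectors in $\R^n$ two are within distance $\delta$.

By Step 2, some solution of $\dot w=A(t)w$, with $A(t)\in\mathcal A$ piecewise constant, passes from norm $1$ to norm $2^N$ in time at most $\tau_0$. Stop it when it first reaches norm $2^N$. For $j=0,\dots,N$, consider the last time at which its norm equals $2^j$. At two of these times the directions of $w$ differ by at most $\delta$. Restrict $w$ to the interval between them, shift time, and divide by the initial norm. We obtain a solution on an interval $[0,\tau_1]$, $\tau_1\le\tau_0$, and a number $\rho\ge2$ such that
\[
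\|w(0)\|=1,\qquad\|w(\tau_1)\|=\rho,\qquad1\le\|w\|\le2^N,\qquad\|w(\tau_1)-\rho w(0)\|\le\delta\rho .
\]
Write $\dot w=B\mu_0$, where $\mu_0=H(\Gamma)q_0$ and $q_0=(C+E)w$, with $\Gamma$ and $E$ piecewise constant. The coordinates of $q_0+D\mu_0$ are analytic on each closed interval of constancy. So we can split $[0,\tau_1]$ into finitely many intervals, on each of which $\Gamma$ and $E$ are constant and $\mu_0\in M_S(q_0)$ for a fixed $S$. On each interval let $\xi_0$ be the Euclidean projection of $\mu_0$ onto the cone $R_S$. It is Lipschitz there, and $\|\mu_0-\xi_0\|\le\kappa\|q_0\|$ by Lemma~\ref{vertex}. By \eqref{choice},
\[
\int_0^{\tau_1}\|\dot w-B\xi_0\|\,ds\le\delta .
\]
Choose Lipschitz functions $\chi_1,\chi_2:[0,\tau_1]\to[0,1]$ that vanish at the endpoints of all these intervals, such that $\chi_1=1$ wherever $\chi_2>0$ and $\int_0^{\tau_1}(1-\chi_2)\|B\xi_0\|\,ds\le\delta$. Put
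\[
q=(C+\chi_1E)w,\qquad\mu=H(\chi_1\Gamma)q,\qquad\xi=\chi_2\xi_0 .
\]
Extend $w$ affinely to $[\tau_1,1]$ with $w(1)=\rho w(0)$, and put $q=Cw$ and $\mu=\xi=0$ on that interval. There we have $\|w-w(\tau_1)\|\le\delta\rho$ and $\rho/2\le\|w\|\le\rho$.

The functions $w,q,\mu,\xi$ are Lipschitz on $[0,1]$, and $1\le\|w\|\le2^N$. At both endpoints, $q=Cw$ and $\mu=\xi=0$. Wherever $\xi\ne0$, we have $\mu\in M_S(q)$ and $\xi\in R_S$ for the same $S$. Consequently, for all $s\in[0,1]$ and $\Lambda\ge0$,
\begin{equation}\label{loop}
\mu+\Lambda\xi\in M(q),\qquad\|q-Cw\|\le L_1\|w\|,\qquad\Big\|w(s)-w(0)-\int_0^sB\xi\Big\|\le4\delta\|w(s)\| .
\end{equation}

\emph{Step 4: concatenation.} Let $k_0$ be large and let $\tau=1/k_0$. For $k\ge k_0$ put $\Lambda_k=k(k+1)$. For $t\in I_k:=[\frac1{k+1},\frac1k]$ and $s=\Lambda_k(t-\frac1{k+1})$ define
\[
\hat w(t)=\rho^{-k}w(s),\qquad\hat q(t)=\rho^{-k}q(s),\qquad\hat\mu(t)=\rho^{-k}\big(\mu(s)+\Lambda_k\xi(s)\big),
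\]
and let all three functions vanish at $t=0$. The pieces match at the endpoints. Since $\Lambda_k^2\rho^{-k}$ is bounded, the functions are Lipschitz on $[0,\tau]$. By \eqref{loop}, $\hat\mu\in M(\hat q)$ and $\|\hat q-C\hat w\|\le L_1\|\hat w\|$.

Let $\hat z(t)=\int_0^tB\hat\mu$. The increment of $\hat w-\hat z$ from the left endpoint of $I_k$ to $t\in I_k$ equals
\[
\rho^{-k}\Big(w(s)-w(0)-\int_0^sB\xi-\Lambda_k^{-1}\int_0^sB\mu\Big).
\]
For large $k_0$ its norm is at most $5\delta\|\hat w(t)\|$. The intervals $I_j$ with $j>k$ contribute at most $5\delta\sum_{j>k}\rho^{1-j}\le10\delta\rho^{-k}$. Hence $\|\hat w-\hat z\|\le15\delta\|\hat w\|$. In particular, $\|\hat z(t')\|\le2^{N+1}\|\hat w(t)\|$ for $t'\le t$.

If $\ell$ is the Lipschitz constant of $f$ in $x$, then $\|z(t)-\hat z(t)\|\le\ell\int_0^t\|z\|$. Gronwall's inequality gives
\[
\|z(t)-\hat z(t)\|\le2^{N+1}\ell te^{\ell t}\|\hat w(t)\|\le\delta\|\hat w(t)\|
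\]
for large $k_0$. Thus $\|z-\hat w\|\le16\delta\|\hat w\|$. It follows that $z(t)\ne0$ for $t>0$ and, by \eqref{choice}, that
\[
\|\hat q-Cz\|\le(L_1+16\delta\|C\|)\|\hat w\|\le L\|z\| .
\]
This proves \eqref{escape}.
\end{proof}

\begin{corollary}\label{equiv}
Under Assumption~\ref{A1}, the following are equivalent.
\begin{itemize}
\item[(a)] $L^*>0$.
\item[(b)] There is $L>0$ such that \eqref{S} has at most one solution on each interval $[0,\tau]$, whenever $f$ and $g$ are Lipschitz and $g$ is $L$-Lipschitz in $x$.
\item[(c)] There is $c>0$ such that $\|x-\tilde x\|_\infty\le c\|u-\tilde u\|_\infty$ on each $[0,\tau]\subset[0,T]$, whenever $x$ and $\tilde x$ are Lipschitz solutions there with the same initial point, with $f=0$, and with Lipschitz offsets $u(t)$ and $\tilde u(t)$ in place of $g$.
\end{itemize}
\end{corollary}
\begin{proof}
By Theorem~\ref{unique}, (a) implies (b) and (c). By Theorem~\ref{nonunique}, (b) implies (a). Suppose that (c) holds and $L^*=0$. Apply Theorem~\ref{nonunique} with $f=0$ and $0<L<1/c$. Then (c), for the offsets $g(\cdot,x_\pm(\cdot))$, gives $\|x_+-x_-\|_\infty\le cL\|x_+-x_-\|_\infty$, a contradiction.
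\end{proof}

Under strict passivity the estimate \eqref{lip} becomes uniform in time, with an arbitrarily small loss in the decay rate.

\begin{theorem}[Exponential attractivity]\label{attract}
Let Assumption~\ref{A2} hold. Suppose that there are $\alpha>0$ and a symmetric positive definite $P$ such that, for all $t,x,x',\mu$ and with $z=x-x'$,
\begin{equation}\label{strict}
\ip{f(t,x)-f(t,x')}{Pz}+\ip{(PB-C^T)\mu}z-\ip{D\mu}\mu\le-\alpha\ip{Pz}z .
\end{equation}
For every $\alpha'\in(0,\alpha)$ there are $L_0,c>0$, independent of $T$, with the following property. If $g$ is $L_0$-Lipschitz in $x$, then every solution $x$ and every $(a,b)$-solution $\tilde x$ satisfy
\[
\|\tilde x(t)-x(t)\|\le c\big(e^{-\alpha't}\|\tilde x(0)-x(0)\|+\|a\|_\infty+\|b\|_\infty\big).
\]
In particular, if $f(t,0)=0$ and $g(t,0)\ge0$ for all $t\ge0$, every solution on $[0,\infty)$ tends to the origin exponentially.
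\end{theorem}
\begin{proof}
Taking $z=0$, and then scaling $\mu\in\ker(D+D^T)$, we see that \eqref{strict} implies \eqref{P}. After the change of variables $x\mapsto P^{1/2}x$ we may assume that $P=I$. Let $V$ be the norm from the proof of Theorem~\ref{passive}, with parameter $\varepsilon$ in Lemma~\ref{norm} (the Euclidean norm if $\N_B$ is empty). It satisfies \eqref{test} at every sufficiently small level $L_1\le1$. Put $L_0=L_1/2$. For $p\in\partial V(z)$ we have $\|p\|^2\le1+\varepsilon$ and $\ip pz\ge\|z\|$, and so $\|p-z/\|z\|\,\|\le\sqrt\varepsilon$.

Let $z=\tilde x-x$ and $F=f(t,\tilde x)-f(t,x)$. At almost every time with $V(z)>4\|b\|_\infty/L_1$ we have $\dot z=F+a+B\mu$, where $\mu\in M(q)$ and $\|q-Cz\|<L_1\|z\|$. Let $r$ be given by Lemma~\ref{decomp}(a). Then $\|r\|\le\kappa_1\|z\|$ with $\kappa_1=\kappa(\|C\|+1)$, and $\ip r{q+Dr}\le0$. Applying \eqref{strict} to $r$, we get
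\[
\ip z{F+Br}\le-\alpha\|z\|^2+\ip r{Cz-q}\le(-\alpha+\kappa_1L_1)\|z\|^2 .
\]
By the first inequality in \eqref{slow},
\[
\ip p{F+B\mu}\le\big(-\alpha+\kappa_1L_1+\sqrt\varepsilon\,(\ell+\kappa_1\|B\|)\big)\|z\| .
\]
Choose first $\varepsilon$ and then $L_1$ so small that the right-hand side is at most $-\alpha'V(z)$. Then $\frac d{dt}V(z)\le-\alpha'V(z)+2\|a\|_\infty$ at the times considered. As in the proof of Theorem~\ref{unique},
\[
V(z(t))\le e^{-\alpha't}V(z(0))+2\|a\|_\infty/\alpha'+4\|b\|_\infty/L_1 .
\]
For the last assertion, note that the zero function is then a solution.
\end{proof}

\section{Application to Lur'e systems with errors in data}\label{sec4}

Let $f(t,x)=Ax$ and let $g=g(t)$ be Lipschitz. Suppose that the matrices are known only approximately, so that one actually solves
\begin{equation}\tag{$\bar{\mathcal S}$}\label{Sbar}
\dot x=\bar Ax+\bar B\lambda,\qquad0\le\lambda\perp\bar Cx+\bar D\lambda+g(t)\ge0,\qquad x(0)=x_0 .
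\end{equation}
We allow arbitrary errors in $A$ and $C$. We take $\bar B=QB$, which covers all small errors in $B$ when $B$ is injective. We take $\bar D=D+\Theta$ with $\Theta$ diagonal and nonnegative, as for parasitic resistances in series with diodes. Put
\[
\varepsilon:=\|\bar A-A\|+\|Q-I\|+\|\bar C-C\|+\|\Theta\| .
\]
For errors in $C$, uniqueness is obtained in \cite{Le} when $\bar C-C$ is a small multiple of $D+D^T$. For polyhedral sets, no restriction on the direction of this error is needed.

\begin{corollary}\label{errors}
Let Assumption~\ref{A1} hold and let $L^*>0$; both are true under \eqref{P}. Suppose that $Q$ is invertible and $\|\bar CQ-C\|<L^*$. Then \eqref{Sbar} has at most one solution. It has one if $x_0$ is admissible and Assumption~\ref{A4} holds for the perturbed data, and then the scheme \eqref{scheme} converges with order one.

Moreover, if the unperturbed system has a Lipschitz solution $x$, there are $\varepsilon_0,c>0$ such that for $\varepsilon\le\varepsilon_0$ every solution $\bar x$ of \eqref{Sbar} satisfies $\|\bar x-x\|_\infty\le c\,\varepsilon$.
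\end{corollary}
\begin{proof}
The perturbed matrices satisfy Assumption~\ref{A1}, and their threshold is positive by Lemma~\ref{perturb}. So Theorems~\ref{unique} and~\ref{exist} apply with $L=0$. If $\lambda$ is a bounded multiplier for $x$, then $x$ is an $(a,b)$-solution of \eqref{Sbar} with
\[
a=(A-\bar A)x+(B-\bar B)\lambda,\qquad b=(C-\bar C)x-\Theta\lambda .
\]
By Lemma~\ref{perturb}, the constants in \eqref{lip} can be chosen uniformly for small $\varepsilon$.
\end{proof}

The threshold can often be computed by hand from \eqref{test}.

\begin{example}[A moving orthant]
Let $B=C=I$ and $D=0$ in $\R^n$, so that $\N=\{\pm e_1,\dots,\pm e_n\}$. The maximum norm satisfies \eqref{test} with $L=1/\sqrt n$. If $L>1/\sqrt n$, then \eqref{test} at $z=(1,\dots,1)$ would give $p\le0$, which contradicts $\ip pz>0$. Hence
\[
L^*=1/\sqrt n .
\]
Solutions of a state-dependent sweeping process in $\R^n$ exist for all $L<1$ \cite{KMM}. For $n\ge2$, uniqueness is thus lost strictly before existence.
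\end{example}

\begin{example}[A system that is not passive]
Let $n=m=2$, $C=I$, $D=0$, and let $B$ have columns $b_1=(1,\theta)$ and $b_2=(-\theta,1)$ with $\theta>0$. Condition \eqref{P} fails. We claim that
\[
L^*=L_\theta:=\frac{(1-\theta)^+}{\sqrt{2+2\theta^2}} .
\]
The condition \eqref{test} is invariant under rotation by a right angle. For $\theta<1$ take $V(\zeta_1b_1+\zeta_2b_2)=\max|\zeta_i|$. If $\ip p{b_1}>0$, then $z$ lies in the cone generated by $b_1\pm b_2$, where $z_1\ge L_\theta\|z\|$. So $L^*\ge L_\theta$.

Now let $L>L_\theta$. For some $\rho>1$ we have $z_1<L\|z\|$ on the segment $z=sb_1+b_2$, $-1/\rho\le s\le\rho$. An $L$-storage norm would be nonincreasing along it. The endpoint of the segment is $\rho$ times its initial point, rotated by a right angle. Four such segments would give $\rho^4V(z)\le V(z)$, which is impossible.

For $\theta=1$, Mandelbaum proved uniqueness for all state-independent offsets when $f=0$ \cite{Bass}. Since $L^*=0$, arbitrarily weak state dependence can destroy it.
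\end{example}

\begin{example}[Skew-symmetric feedthrough]
Let $n=1$, $B=C^T=(0\ \ 1)$ and $D=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This passive system is used in \cite{CIT} to show the limits of Vladimirov's pseudo-distance, on which the existence proof of \cite{Le} relies. It also violates $\rge D\subset\rge C$. Here $\N_B=\{\pm e_2\}$ and all the projections in Theorem~\ref{formula} are zero, so $L^*=1$. Assumption~\ref{A4} is void. Hence \eqref{S} is well posed from every admissible point if $f$ and $g$ are Lipschitz and both components of $g$ are $L$-Lipschitz in $x$ with $L<1$.
\end{example}

\begin{example}[Feasibility cannot be omitted]
Take the matrices of \cite[Example~1]{Le}: $A=-\sigma I$, $B=D=\operatorname{diag}(0,1)$ and $C=B+\varepsilon I$. Then $\N_B=\emptyset$ and $L^*=\infty$, so uniqueness always holds. For $g(t)=(-t,0)$, however, the first row reads $\dot x_1=-\sigma x_1$ and $\varepsilon x_1\ge t$. There is no solution from the admissible point $x_0=0$. Thus Assumption~\ref{A4} cannot be dropped from Theorem~\ref{exist}, and the existence asserted in that example needs a restriction on the moving set.
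\end{example}

\section{Conclusions}\label{sec5}

For complementarity systems with positive semidefinite $D$ or injective $B$, one number separates the state dependence that always preserves uniqueness from the state dependence that can destroy it. Below it, solutions are Lipschitz stable in the uniform norm. Under a feasibility condition they exist and are computed with order one by an implicit scheme. Every passive system has a positive threshold. We have not decided what happens at $L=L^*$, and our results do not cover curved sets or polyhedra whose normals depend on the state.

\end{document}
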